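\documentclass[11pt,a4paper,abstract=on]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,algorithm,float}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Initialization:}}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}_m(C)}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\act}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inv}{inv}
\DeclareMathOperator{\dv}{div}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
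\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Random Function Iterations with Small Errors:\\
The Limit Laws on the Feasible Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the effect of small, persistent, isotropic errors on random
iterations of paracontractions in $\R^n$. Let $C$ be the feasible set and $m$
its codimension. Without any smoothness or error bound, every scaling limit of
the iterates is a reflected Brownian motion in $C$ whose drift is controlled by
the $m/2$-normal sets of $C$. For compact $C$ we characterize the laws that
arise as limits of invariant measures when the errors vanish. If $m=0$, only
the uniform law occurs, whatever the algorithm. If $m\ge1$, the possible laws
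form an explicit convex set, each of them is equivalent to Lebesgue measure on
$C$, and a generic paracontraction produces all of them. For stochastic
projections, the regularity condition that characterizes geometric convergence
forces the uniform law in every codimension.
\end{abstract}

{\small\noindent\textbf{2020 Mathematics Subject Classification:}
Primary 60J05, 60F17, 47H09; Secondary 60J60, 49J53, 65K05.}

\section{Introduction}

A stochastic feasibility problem in the sense of Butnariu and Fl\r{a}m
\cite{BF} asks for a point of
\[
  C=\{x\in\R^n \mid \Pb(T_\xi x=x)=1\},
\]
where $T_\xi$ is drawn at random from a family $(T_i)_{i\in I}$, for instance
the projectors onto uncountably many convex sets. Hermer, Luke and Sturm
\cite[Theorem 3.6]{HLS} proved that the random function iteration (RFI)
$X_{k+1}=T_{\xi_k}X_k$ converges almost surely to a point of $C$ if the $T_i$
are paracontractions and $C\ne\emptyset$. The main motivation they give is the
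modeling of numerical and measurement errors. With errors of size $\epsilon$
the iteration becomes
\begin{equation}\label{eq:intro}
  X_{k+1}=T_{\xi_k}X_k+\epsilon W_k .
\end{equation}
For averaged mappings, their sequel \cite[Theorem 2.9]{HLS2} shows that the law
of $X_k$ converges to an invariant measure $\pi_\epsilon$ whenever one exists.

It remains to be understood what $\pi_\epsilon$ says about the problem one set
out to solve. It is easy to see that $\pi_\epsilon$ concentrates near $C$ as
$\epsilon\to0$. But the exact iteration leaves \emph{every} probability measure
on $C$ invariant, so it does not tell where on $C$ the mass goes. Can errors
single out particular solutions? How much of the outcome is an artifact of the
algorithm?

We answer both questions for centered isotropic errors. The answer depends only
on $C$ and its codimension $m$. On the time scale $\epsilon^{-2}$, every limit
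of \eqref{eq:intro} is a Brownian motion in $C$, normally reflected at the
relative boundary, with a drift $-v$ that satisfies
\begin{equation}\label{eq:normalset}
  v\in N_C^{m/2}(y):=\{v \mid \act{v,c-y}\le m/2\ \text{ for all } c\in C\}
\end{equation}
at the current position $y$ (Theorem \ref{thm:diffusion}). The sets in
\eqref{eq:normalset} are the approximate normal sets of convex analysis
\cite{HUL}. The reason for the constraint is that a paracontraction can move a
point along $C$ only at the expense of its squared distance from the affine
hull of $C$, and the errors replenish that quantity at the rate $m$. No
smoothness, error bound or rate of convergence is needed.

For compact $C$, and under a coercivity condition that is automatic for
nonexpansive mappings, this leads to our main result, a characterization of the
possible cluster points of $\pi_\epsilon$ as $\epsilon\to0$ (Theorem
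\ref{thm:main}). If $C$ has an interior point, then $\pi_\epsilon$ converges to
the uniform distribution on $C$, whatever the mappings and however they are
sampled. If $m\ge1$, the possible cluster points are exactly the elements of a
convex set $\M$ defined by linear conditions. All of them have positive
densities, with local upper and lower bounds that do not depend on the
algorithm (Proposition \ref{prop:density}). So errors may favor some solutions,
but they never select any. Nothing more can be said in general, since for a
generic paracontraction every element of $\M$ is a cluster point.

Section \ref{sec:appl} treats stochastic projections. The regularity condition
of Nedi\'c \cite{Nedic}, which by \cite[Theorem 3.15]{HLS} is equivalent to
geometric convergence in expectation, turns out to force the uniform
distribution in every codimension (Theorem \ref{thm:proj}). Without it the
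limit can depend on the sampling distribution (Example \ref{ex:tubes}). The
uniform distribution also appears when the errors tend to zero but are not
square summable (Corollary \ref{cor:decreasing}).

Earlier results concern special dynamics. The quasi-Fej\'er theory of inexact
iterations, see \cite{CP}, deals with summable errors, for which the iterates
still converge. Reflected diffusions in convex sets were constructed by Tanaka
\cite{Tanaka}, whose use of an interior ball to bound the reflection term we
borrow. They have been approximated by penalization \cite{Menaldi} and by
projection \cite{Slominski,BEL}, in both cases using the projector onto $C$
itself. The closest work known to us is by Darapaneni \cite{Dar}, who obtains
reflected Brownian motion and the uniform law in the small noise limit of the
diffusion with drift $P_Cx-x$. A drift induced by noise along a manifold of
equilibria is known from Katzenberger \cite{Katz} and was applied to stochastic
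gradient descent in \cite{LWA}; the static counterpart is Hwang's theorem on
Gibbs measures \cite{Hwang}. These three works assume smoothness and
nondegeneracy in the normal directions. Nondegeneracy already fails in the
simplest infinite feasibility problems \cite[Examples 4.7 and 4.9]{HLS}.
Failure of convergence at zero temperature is known for lattice Gibbs measures
\cite{CH}.

\section{Stochastic Fixed Point Theory with Errors}

The norm on $\R^n$ is Euclidean. A \emph{paracontraction} is a continuous
mapping $T:\R^n\to\R^n$ with $\norm{Tx-c}<\norm{x-c}$ for all $x\notin\Fix T$
and $c\in\Fix T$. We allow deterministic error levels $\epsilon_k>0$ that
depend on $k$.

\begin{algorithm}[H]
\caption{RFI with errors}\label{algo}
\begin{algorithmic}[0]
\Require{a random point $X_0\in\R^n$}
\For{$k=0,1,2,\ldots$}
\State{$X_{k+1}=T_{\xi_k}X_k+\epsilon_kW_k$}
\EndFor
\end{algorithmic}
\end{algorithm}

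\paragraph{Standing Assumption 1 (mappings).}
Each $T_i$ is a paracontraction, $(x,i)\mapsto T_ix$ is measurable, and $C$
contains more than one point.

\paragraph{Standing Assumption 2 (errors).}
The pairs $(\xi_k,W_k)$ are i.i.d.\ copies of $(\xi,W)$, independent of $X_0$,
with $\E[W\,|\,\xi]=0$ and $\E[WW^{\mathsf T}]=\mathrm{Id}$.

\medskip
The error may thus depend on the selected mapping. We write $\F_k$ for the
$\sigma$-algebra generated by $X_0$ and $(\xi_l,W_l)$, $l<k$.

\subsection{Tangential and normal components}

By \cite[Corollary 2.6 and Lemma 3.7]{HLS} the set $C$ is closed and convex,
and after discarding a null set of indices we have $C\subset\Fix T_i$ for all
$i$. Place the origin in the relative interior $\ri C$. Let $L$ be the linear
span of $C$ and $m=n-\dim L$. Let $\Ball$ be the closed unit ball of $L$, and
fix $r>0$ with $r\Ball\subset C$. The boundary $\partial C$, the Laplacian
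$\Delta$, Lebesgue measure on $C$ and the sets \eqref{eq:normalset} are all
understood relative to $L$.

Decompose $x=(y,z)\in L\oplus L^\perp$, and likewise $X_k=(Y_k,Z_k)$ and
$W=(W',W'')$. Define functions $g,q,\delta$ of $(x,i)$ by
\[
  T_ix=(y-g,\tilde z),\qquad q=\norm z^2-\norm{\tilde z}^2,\qquad
  \delta=\norm x^2-\norm{T_ix}^2,
\]
and put $D(x)=\E\,\delta(x,\xi)$. Their values at $(X_k,\xi_k)$ are denoted by
$g_k,q_k,\delta_k$.

\begin{lemma}[one step of a paracontraction]\label{lem:step}
For all $x=(y,z)$, $i\in I$ and $c\in C$,
\begin{enumerate}[label=(\roman*)]
\item $2\act{g,c-y}+\norm g^2\le q$;
\item $\norm g\le\delta/(2r)$ and $|q|\le(1+\norm x/r)\,\delta$;
\item $\norm{\tilde z}\le\dist(T_ix,C)\le\dist(x,C)$ and
      $\norm g\le2\dist(x,C)$.
\end{enumerate}
The function $D$ is continuous and nonnegative, and vanishes exactly on $C$.
\end{lemma}

\begin{proof}
Expanding the squares gives
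\begin{equation}\label{eq:expand}
  0\le\norm{x-c}^2-\norm{T_ix-c}^2
  =q-2\act{g,c-y}-\norm g^2=\delta-2\act{g,c}.
\end{equation}
This contains (i), and $c=rg/\norm g$ yields the first part of (ii). The second
part follows from
$|q-\delta|=\big|\norm y^2-\norm{y-g}^2\big|\le2\norm x\norm g$. For (iii) take
$c=P_Cx$ and use $C\subset L$. Since $0\le\delta\le\norm x^2$, dominated
convergence shows that $D$ is continuous. If $x\notin C$, then with positive
probability $x\notin\Fix T_\xi$, and on this event $\delta(x,\xi)>0$.
\end{proof}

By Standing Assumption 2,
\begin{equation}\label{eq:energy}
  \E\big[\norm{X_{k+1}}^2\,\big|\,\F_k\big]=\norm{X_k}^2-D(X_k)+n\epsilon_k^2 .
\end{equation}

\subsection{Invariant measures}

For a constant error level $\epsilon_k=\epsilon$, Algorithm \ref{algo} is a
Feller Markov chain \cite[Theorem 3.4]{HLS}. Paracontractions may attract so
weakly at infinity that it has no invariant probability measure. We call the
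RFI \emph{coercive} if $D(x)\to\infty$ as $\norm x\to\infty$. By
\eqref{eq:expand} and Lemma \ref{lem:step}(ii), this does not depend on the
choice of the origin in $\ri C$. It implies that $C$ is compact.

\begin{lemma}[existence and concentration]\label{lem:inv}
If $C$ is bounded and the $T_i$ are nonexpansive, then the RFI is coercive. A
coercive RFI has an invariant probability measure for every $\epsilon>0$, and
every such measure $\pi_\epsilon$ satisfies
$\int D\dd\pi_\epsilon\le n\epsilon^2$.
\end{lemma}

\begin{proof}
Let $C$ lie in the open ball of radius $M$, and let $b>0$ be the minimum of
$\E[\norm x-\norm{T_\xi x}]$ over $\norm x=M$. For $\norm x\ge M$ and
$x'=Mx/\norm x$, nonexpansiveness gives
$\norm{T_ix}\le\norm{T_ix'}+\norm x-M$. Hence
$D(x)\ge\norm x\,\E[\norm x-\norm{T_\xi x}]\ge b\norm x$.

For $X_0=x$, equation \eqref{eq:energy} gives
$\frac1N\sum_{k<N}\E D(X_k)\le\norm x^2/N+n\epsilon^2$. By coercivity the
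Ces\`aro averages of the laws are tight, and their cluster points are
invariant. If $\pi_\epsilon$ is invariant and $A>0$, the same bound gives
\[
  \int\min(D,A)\dd\pi_\epsilon\le
  \int\min\big(\norm x^2/N+n\epsilon^2,\,A\big)\,\pi_\epsilon(\mathrm dx).
\]
Let $N\to\infty$ and then $A\to\infty$.
\end{proof}

\begin{definition}[limit law]
A \emph{limit law} of a coercive RFI is a weak limit of invariant measures
$\pi_{\epsilon_j}$ along some sequence $\epsilon_j\to0$.
\end{definition}

By Lemma \ref{lem:inv} the invariant measures with $\epsilon\le1$ form a tight
family, and every limit law is supported in $C$. If there is only one limit
law, then $\pi_\epsilon$ converges to it for any choice of the $\pi_\epsilon$.

\section{Convergence Analysis}

\subsection{The diffusion limit}

In this subsection $C$ may be unbounded. A \emph{small error sequence} is a
sequence of runs of Algorithm \ref{algo}, indexed by $j$, with the same
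mappings and the same law of $(\xi,W)$, such that
\begin{itemize}
\item $\sum_k\epsilon_k^2=\infty$ in each run, and
      $\bar\epsilon:=\sup_k\epsilon_k\to0$ as $j\to\infty$;
\item the law of $X_0$ converges weakly to a measure $\mu$ with compact support
      in $C$.
\end{itemize}
The index $j$ is suppressed on the discrete variables. Put
$t_k=\sum_{l<k}\epsilon_l^2$ and $k(t)=\max\{k\mid t_k\le t\}$, and define
\[
  X^j(t)=X_{k(t)},\quad B^j(t)=\sum_{k<k(t)}\epsilon_kW_k',\quad
  K^j(t)=\sum_{k<k(t)}g_k,\quad Q^j(t)=\sum_{k<k(t)}q_k .
\]
The tangential component of $X^j$ is $Y^j=Y_0+B^j-K^j$.

\begin{thm}[diffusion limit for paracontractions]\label{thm:diffusion}
Under the standing assumptions, for every small error sequence the processes
$(X^j,B^j,K^j)$ are tight in the Skorokhod space. Every limit $(Y,B,K)$ is
continuous, $Y$ takes values in $C$, and $Y(0)\sim\mu$. The process $B$ is a
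standard Brownian motion in $L$ for the filtration generated by the triple. The
variation of $K$ on bounded intervals is integrable, and almost surely
\begin{equation}\label{eq:limit}
  Y=Y(0)+B-K,\qquad
  \act{c-Y(t),\mathrm dK(t)}\le\frac m2\dd t\quad\text{for all }c\in C,
\end{equation}
where the inequality is between measures on $[0,\infty)$.
\end{thm}

\begin{proof}
After changing $X_0$ on an event of vanishing probability, we may assume
$\norm{X_0}\le M$ for all $j$. Fix a horizon $\tau$, and put $N=k(\tau)$ and
$\Lambda=M^2+n\tau$. By \eqref{eq:energy}, the process
$\norm{X_k}^2+n(t_N-t_k)$, $k\le N$, is a nonnegative supermartingale, and
\begin{equation}\label{eq:apriori}
  \sum_{k<N}\E D(X_k)\le\Lambda,\qquad
  \Pb\Big(\max_{k\le N}\norm{X_k}>A\Big)\le\Lambda/A^2 .
\end{equation}
By Lemma \ref{lem:step}(ii), the variation of $K^j$ on $[0,\tau]$ has
expectation at most $\Lambda/(2r)$, and that of $Q^j$ is bounded in
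probability.

\emph{Step 1: the iterates stay close to $C$.} We claim that
\begin{equation}\label{eq:close}
  \max_{k\le N}\dist(X_k,C)\to0\quad\text{in probability}.
\end{equation}
Let $\eta>0$ and $\psi(x)=(\dist(x,C)-\eta)_+^2$. This is the squared distance
to a convex set, so $\psi(u+w)-\psi(u)-\act{\nabla\psi(u),w}\le\norm w^2$. The
left side is zero if $\dist(u,C)\le\eta/2$ and $\norm w\le\eta/2$. Take
$u=T_{\xi_k}X_k$ and $w=\epsilon_kW_k$. With Lemma \ref{lem:step}(iii) we get
$\E[\psi(X_{k+1})\,|\,\F_k]\le\psi(X_k)+b_k$, where
\[
  b_k=\epsilon_k^2\Big(n\,\mathbf 1\{\dist(X_k,C)>\eta/2\}
  +\E\big[\norm W^2;\ \bar\epsilon\norm W>\eta/2\big]\Big).
\]
Let $D_A>0$ be a lower bound for $D$ on the compact set
$\{\norm x\le A,\ \dist(x,C)\ge\eta/2\}$. By \eqref{eq:apriori},
\[
  \sum_{k<N}\epsilon_k^2\,\Pb(\dist(X_k,C)>\eta/2)
  \le\bar\epsilon^{\,2}\Lambda/D_A+\tau\Lambda/A^2 .
\]
Letting $j\to\infty$ and then $A\to\infty$ shows that $\sum_{k<N}\E b_k\to0$.
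Optional stopping gives
\[
  \eta^2\,\Pb\Big(\max_{k\le N}\dist(X_k,C)\ge2\eta\Big)
  \le\E\psi(X_0)+\sum_{k<N}\E b_k\to0 .
\]

\emph{Step 2: tightness.} Let $\sigma\le\sigma'\le N$ be stopping times with
$t_{\sigma'}-t_\sigma\le h$, and let $c=P_CX_\sigma$. From time $\sigma$ on,
$\norm{X_k-c}^2-nt_k$ is a supermartingale. Hence for $a,\eta>0$,
\[
  \Pb(\norm{X_{\sigma'}-X_\sigma}>a+\eta)
  \le\Pb(\dist(X_\sigma,C)>\eta)+(\eta^2+nh)/a^2 .
\]
Together with \eqref{eq:apriori} and \eqref{eq:close}, this verifies Aldous'
criterion \cite[Section 16]{Bill} for $X^j$. By the Lindeberg condition, $B^j$
converges to Brownian motion and $\max_{k<N}\epsilon_k\norm{W_k}\to0$ in
probability. By \eqref{eq:close} and Lemma \ref{lem:step}(iii), the largest
jump of $X^j$ tends to zero as well. So the triple is tight, its limits are
continuous, and $Y$ lies in $C$. The increments of $B^j$ after time $t$ are
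independent of the triple up to time $t$, and this property passes to the
limit.

\emph{Step 3: the normal component.} Let $\tilde Z_k$ be the normal component
of $T_{\xi_k}X_k$. Since $Z_{k+1}=\tilde Z_k+\epsilon_kW_k''$,
\[
  Q^j(t)=\norm{Z_0}^2-\norm{Z_{k(t)}}^2
  +2\sum_{k<k(t)}\epsilon_k\act{\tilde Z_k,W_k''}
  +\sum_{k<k(t)}\epsilon_k^2\norm{W_k''}^2 .
\]
The first two terms tend to zero by \eqref{eq:close}. The third is a
martingale. Stopped when $\dist(X_k,C)$ first exceeds $\eta$, it has second
moment at most $4\eta^2n\tau$, so it also tends to zero, uniformly in
probability. The weak law of large numbers for weighted sums applies to the
last term, which is monotone in $t$. As $\E\norm{W''}^2=m$, we obtain
\begin{equation}\label{eq:Q}
  \sup_{t\le\tau}|Q^j(t)-mt|\to0\quad\text{in probability}.
\end{equation}

\emph{Step 4: passage to the limit.} By Skorokhod's representation theorem we
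may assume, along a subsequence, that almost surely
$(X^j,B^j,K^j,Q^j)\to(Y,B,K,mt)$ locally uniformly and that the variations of
$K^j$ and $Q^j$ on each bounded interval stay bounded. The variation of $K$ is
integrable by lower semicontinuity and Fatou's lemma. For continuous $f$,
approximation of $f(Y)$ by step functions gives
\begin{equation}\label{eq:integrals}
  \int_{(s,t]}f(Y^j(u-))\dd K^j\to\int_s^tf(Y)\dd K,\qquad
  \int_{(s,t]}f(Y^j(u-))\dd Q^j\to m\int_s^tf(Y)\dd u .
\end{equation}
Summing Lemma \ref{lem:step}(i) over $k$ yields, for all $c\in C$ and $s<t$,
\[
  \int_{(s,t]}\act{c-Y^j(u-),\mathrm dK^j(u)}\le\tfrac12\big(Q^j(t)-Q^j(s)\big).
\]
In the limit this is \eqref{eq:limit}.
\end{proof}

\begin{rem}[interpretation]
Apply \eqref{eq:limit} to the Lebesgue decomposition
$\mathrm dK=v(t)\dd t+\mathrm dK_0$ and to a countable dense subset of $C$.
This shows that $v(t)\in N_C^{m/2}(Y(t))$ for almost all $t$ and that
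$\act{c-Y,\mathrm dK_0}\le0$. Thus $K_0$ is a normal reflection term, and the
drift obeys \eqref{eq:normalset}. Isotropy is not essential for Theorem
\ref{thm:diffusion}. For a general covariance the proof is the same, with $n$
replaced by $\E\norm W^2$, $m$ by $\E\norm{W''}^2$, and $B$ by a Brownian
motion with the covariance of $W'$.
\end{rem}

For $m=0$, relation \eqref{eq:limit} is the definition of reflected Brownian
motion, which is unique in law (Theorem \ref{thm:reflected}). This proves the
following.

\begin{cor}[universality]\label{cor:universal}
If $C$ has nonempty interior, then for every small error sequence $X^j$
converges in law to reflected Brownian motion in $C$ with initial law $\mu$.
\end{cor}

\begin{rem}[infeasible starting points]
Let $X_0=x$ be arbitrary, and let $X_\infty\in C$ be the almost sure limit of
the exact RFI. For fixed $k$, the $k$-th iterate is continuous in $\epsilon$.
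Hence $X_{k_\epsilon}\to X_\infty$ in probability if $k_\epsilon\to\infty$
slowly enough. The results above apply from the iteration $k_\epsilon$ on, with
$\mu$ the law of $X_\infty$.
\end{rem}

In positive codimension the drift can sometimes be read off from a single step.

\begin{prop}[identification of the drift]\label{prop:drift}
Let $m\ge1$ and let $v:C\to L$ be Lipschitz. Suppose that
\begin{equation}\label{eq:ratio}
  m\,\E g(x,\xi)=(v(y)+o(1))\,\E q(x,\xi)\qquad\text{as }z\to0,
\end{equation}
uniformly for $y$ in compact subsets of $\ri C$. Then for every small error
sequence $X^j$ converges in law to reflected Brownian motion in $C$ with drift
$-v$ and initial law $\mu$.
\end{prop}

\begin{proof}
Let $\chi:L\to[0,1]$ be continuous with compact support $S\subset\ri C$, and
put $H_k=\chi(Y_k)(mg_k-v(Y_k)q_k)$. Choose $r'>0$ with $S+r'\Ball\subset C$.
If $Y_k\in S$ and $\norm{Z_k}\le\eta\le1$, then Lemma \ref{lem:step} gives
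$2r'\norm{g_k}\le q_k\le\eta^2$ and $q_k\le a\delta_k$. Here and below, $a$
denotes constants independent of $j$ and $\eta$. Consequently, on
$\{\dist(X_k,C)\le\eta\}$,
\[
  \norm{\E[H_k\,|\,\F_k]}\le\omega(\eta)D(X_k),\qquad
  \E\big[\norm{H_k}^2\,\big|\,\F_k\big]\le a\eta^2D(X_k),
\]
where $\omega(\eta)\to0$ as $\eta\to0$. Split $\sum H_k$ into its compensator
and a martingale, and stop when $\dist(X_k,C)$ exceeds $\eta$. By
\eqref{eq:apriori} and \eqref{eq:close}, the partial sums up to time $N$ tend
to zero in probability. By \eqref{eq:integrals}, every limit in Theorem
\ref{thm:diffusion} satisfies $\chi(Y)\dd K=\chi(Y)v(Y)\dd t$. Therefore
$\mathrm dK=v(Y)\dd t$ on $\{t\mid Y(t)\in\ri C\}$.

For a convex $1$-Lipschitz function $\varphi\in C^2(L)$, It\^o's formula gives
\[
  \tfrac12\,\E\int_0^t\Delta\varphi(Y)\dd s
  \le\E\norm{Y(t)-Y(0)}+\E\int_0^t\norm{\mathrm dK}<\infty .
\]
By Lemma \ref{lem:boundary}, applied to the expected occupation measure, the
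set $\{t\mid Y(t)\in\partial C\}$ is almost surely Lebesgue null. On this set
\eqref{eq:limit} reads $\act{c-Y,\mathrm dK}\le0$. So $K-\int v(Y)\dd t$ is a
normal reflection term, and Theorem \ref{thm:reflected} identifies the law
of $Y$.
\end{proof}

\subsection{Necessary conditions on limit laws}

For the rest of this section $C$ is compact.

\begin{definition}[admissible laws]
For $m\ge1$, let $\M$ be the set of probability measures $\pi$ on $C$ for which
there is a finite $L$-valued Borel measure $J$ on $C$ with
\begin{align}
  \tfrac12\int\Delta\varphi\dd\pi&=\int\act{\nabla\varphi,\mathrm dJ}
  &&\text{for all }\varphi\in C^2(L),\label{eq:bar}\\
  \act{c-y,J(\mathrm dy)}&\le\tfrac m2\,\pi(\mathrm dy)
  &&\text{for all }c\in C.\label{eq:flux}
\end{align}
\end{definition}

Equation \eqref{eq:bar} has the form of the basic adjoint relation for
reflected Brownian motion \cite{HW}. When \eqref{eq:flux} is written in terms
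of densities with respect to $\pi+|J|$, the exceptional null set can be chosen
independently of $c$, because $C$ is separable. So $c$ may depend on $y$ in
\eqref{eq:flux}.

\begin{prop}[limit laws are admissible]\label{prop:necessary}
Let $\pi$ be a limit law of a coercive RFI. If $m=0$, then $\pi$ is the uniform
distribution on $C$. If $m\ge1$, then $\pi\in\M$.
\end{prop}

\begin{proof}
The stationary chains with laws $\pi_{\epsilon_j}\to\pi$ form a small error
sequence. Any limit $(Y,B,K)$ has $Y(t)\sim\pi$ for all $t$. For $m=0$ the
claim follows from Corollary \ref{cor:universal} and Theorem
\ref{thm:reflected}(ii). For $m\ge1$ put $J(A)=\E\int_0^1\mathbf 1_A(Y)\dd K$.
Then It\^o's formula on $[0,1]$ gives \eqref{eq:bar}, and \eqref{eq:limit}
gives \eqref{eq:flux}.
\end{proof}

\begin{prop}[errors do not select solutions]\label{prop:density}
The set $\M$ is convex and weakly compact. Every $\pi\in\M$ has
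$\pi(\partial C)=0$ and a continuous positive density $p$ on $\ri C$. For each
compact $S\subset\ri C$ there is a constant $H$, depending only on $C$, $S$ and
$m$, such that $H^{-1}\le p\le H$ on $S$.
\end{prop}

\begin{proof}
Take $c=r\,\mathrm dJ/\mathrm d|J|$ in \eqref{eq:flux} and
$\varphi(y)=\norm y^2/2$ in \eqref{eq:bar}. This gives
\[
  r|J|(C)\le\frac m2+\int\act{y,J(\mathrm dy)}=\frac n2 .
\]
Both conditions are linear and stable under weak convergence of $(\pi,J)$, so
$\M$ is convex and compact. By \eqref{eq:bar} and Lemma \ref{lem:boundary},
$\pi(\partial C)=0$.

On $\ri C$, take $c=y+\dist(y,\partial C)\,\mathrm dJ/\mathrm d|J|$ in
\eqref{eq:flux}. It follows that $J=v\pi$ there, with
$\norm{v(y)}\le m/(2\dist(y,\partial C))$. By Theorem \ref{thm:fpk}, $\pi$ has
a continuous density that satisfies Harnack inequalities with constants
independent of $\pi$. In particular the density is positive. Let $U$ be an open
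ball with closure in $\ri C$. The function $\pi\mapsto\pi(U)$ is positive and
lower semicontinuous on $\M$, so it lies between a positive constant and $1$.
The Harnack inequality on $S\cup\overline U$ now gives both bounds.
\end{proof}

\begin{example}[some admissible laws]\label{ex:admissible}
Let $p\in C^1(C)$ be a probability density with
$\act{\nabla p(y),y-c}\le mp(y)$ for all $y,c\in C$. Then $p\dd y\in\M$, as one
sees by taking for $-2J$ the distributional gradient of $p\mathbf 1_C$. This
includes $p\propto h^\gamma$ for every positive concave $h\in C^1(C)$ and
$0\le\gamma\le m$. The exponent $m$ is the one in Brunn's theorem on the
$m$-dimensional sections of a convex body.

If $C$ is a segment, parametrized as $[0,1]$, then \eqref{eq:bar} forces
$-2J=(p\mathbf 1_C)'$, and it suffices to test \eqref{eq:flux} with $c=0$ and
$c=1$. So $\M$ consists exactly of the densities for which $p(y)/y^m$ is
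nonincreasing and $p(y)/(1-y)^m$ is nondecreasing on $(0,1)$. (Such densities
have bounded variation.)
\end{example}

\subsection{Every admissible law occurs}

Fix a compact convex set $C$ with $m\ge1$, and fix the law of $W$. Let
$\mathcal T$ be the set of continuous mappings $T:\R^n\to\R^n$ with
\[
  \norm{Tx-c}\le\norm{x-c}\quad\text{and}\quad\dist(Tx,C)\le1
  \qquad(x\in\R^n,\ c\in C).
\]
This set is convex, contains $P_C$, and is complete for the supremum metric.
Let $\inv(T,\epsilon)$ be the set of invariant probability measures of
$X_{k+1}=TX_k+\epsilon W_k$. It is nonempty because $T$ is bounded and
continuous. The Prokhorov distance is denoted by $d_P$.

\begin{lemma}[smoothing]\label{lem:smooth}
Let $\pi\in\M$ and $\eta\in(0,1)$. There are a compact convex set $C'$ with
smooth boundary and $C\subset C'\subset C+\eta\Ball$, a smooth positive
probability density $p$ on $C'$ that is constant near $\partial C'$, and a
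smooth field $v:L\to L$ with compact support in $\ri C'$, such that
\[
  d_P(p\dd y,\pi)\le2\eta,\qquad\tfrac12\Delta p+\dv(pv)=0\ \text{ in }C',\qquad
  \sup_{y\in L,\,c\in C}\act{v(y),c-y}<\frac m2 .
\]
\end{lemma}

\begin{proof}
For $\lambda>1$, let $\pi_\lambda$ and $\lambda J_\lambda$ be the images of
$\pi$ and $J$ under $y\mapsto\lambda y$. The pair $(\pi_\lambda,J_\lambda)$
satisfies \eqref{eq:bar}, and it satisfies \eqref{eq:flux} for all
$c\in\lambda C$. Let $\theta$ be a smooth probability density supported in
$(\lambda-1)r\Ball$. Put $p_1=\theta*\pi_\lambda$ and $J_1=\theta*J_\lambda$,
so that $\frac12\Delta p_1+\dv J_1=0$. Since
$C+(\lambda-1)r\Ball\subset\lambda C$, we have for $c\in C$
\[
  \act{c-y,J_1(y)}
  =\int\theta(y-y')\,\big\langle\big(c-(y-y')\big)-y',J_\lambda(\mathrm dy')\big\rangle
  \le\tfrac m2\,p_1(y).
\]
For $\lambda$ close to $1$ we have $d_P(p_1\dd y,\pi)\le\eta$, and there is a
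smooth compact convex set $C'\subset C+\eta\Ball$ whose relative interior
contains $\lambda C+(\lambda-1)r\Ball$. Put
$p=(1-\eta)p_1+\eta/\mathrm{vol}(C')$ on $C'$ and $v=(1-\eta)J_1/p$, extended
by zero. The last inequality of the lemma is strict because $p_1$ is bounded.
\end{proof}

The next lemma shows that an arbitrarily small change of a mapping near $C$ can
impose any of these densities.

\begin{lemma}[implanting a drift]\label{lem:implant}
Let $T\in\mathcal T$, and let $\eta,C',p,v$ be as in Lemma \ref{lem:smooth}.
There is $T'\in\mathcal T$ with $\sup_x\norm{T'x-Tx}\le(7+\diam C)\eta$ such
that $\nu_\epsilon\to p\dd y$ weakly as $\epsilon\to0$, for any choice of
$\nu_\epsilon\in\inv(T',\epsilon)$.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} For $a>0$ put
\[
  s(z)=\frac{\min(\norm z^2,a)}m,\qquad
  F(y,z)=P_{C'}\big(y-s(z)v(y)\big)\in L .
\]
Choose $a$ so small that $y-s(z)v(y)\in C'$ whenever $v(y)\ne0$, and that
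$2\act{v(y),c-y}+s(z)\norm{v(y)}^2\le m$ for all $y,z$ and $c\in C$. Then
\[
  \norm{Fx-c}^2\le\norm{y-s(z)v(y)-c}^2\le\norm{y-c}^2+ms(z)\le\norm{x-c}^2,
\]
so $F\in\mathcal T$. Let $T_1=(1-\eta)T+\eta P_C$. Let $\chi:\R^n\to[0,1]$ be
continuous, equal to $1$ where $\dist(x,C)\le2\eta$ and to $0$ where
$\dist(x,C)\ge3\eta$. Define
\[
  T'=\chi F+(1-\chi)T_1\in\mathcal T .
\]
The bound on $T'-T$ follows from $\norm{T_1x-Tx}\le(1+\diam C)\eta$ and
$\norm{Fx-T_1x}\le2\dist(x,C)$.

\emph{Step 2: localization.} Convexity of the distance gives
$\dist(T'x,C)\le\max(\eta,(1-\eta)\dist(x,C))$. Run the chain for $T'$ with
$X_0\sim\nu_\epsilon$, and put $d_k=\dist(T'X_k,C)\le1$. If
$\epsilon\norm{W_k}\le\eta^2/2$, then $d_{k+1}\le\max(\eta,(1-\eta/2)d_k)$.
Choose $N$ with $(1-\eta/2)^N\le\eta$. Since $X_{N+1}\sim\nu_\epsilon$ and
$\E\norm W^2<\infty$,
\begin{equation}\label{eq:far}
  \nu_\epsilon\{\dist(\cdot,C)>2\eta\}
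  \le(N+1)\,\Pb(\epsilon\norm W>\eta^2/2)=o(\epsilon^2).
\end{equation}
Write $W=W_0$, and put $U=FX_0$ and $U^+=F(U+\epsilon W)$. Both lie in $C'$. By
\eqref{eq:far}, outside an event of probability $o(\epsilon^2)$ we have
$X_1=U+\epsilon W$, and hence $U^+=FX_1$. So $\nu_\epsilon$ and the law of $U$
have the same cluster points as $\epsilon\to0$. As $FX_1$ has the law of $U$,
\begin{equation}\label{eq:almostinv}
  \E\varphi(U^+)-\E\varphi(U)=o(\epsilon^2)
\end{equation}
for every continuous $\varphi$.

\emph{Step 3: the reflection term.} Write $U^+=P_{C'}w=w-e$, where
\[
  w=U+\epsilon W'-s(\epsilon W'')\,v(U+\epsilon W').
\]
If $e\ne0$, then $e$ is an outer normal to $C'$ at $U^+$. Moreover
$v(U+\epsilon W')=0$ by the choice of $a$, so $\norm e\le\epsilon\norm W$.
Since $r\Ball\subset C'$, we have
$\norm w^2-\norm{U^+}^2\ge2\act{e,U^+}\ge2r\norm e$. Also
$\E\norm w^2-\E\norm U^2=O(\epsilon^2)$. With \eqref{eq:almostinv} this gives
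$\E\norm e=O(\epsilon^2)$. For every $b>0$,
\[
  \E\norm e^2\le b\,\E\norm e+\epsilon^2\,\E\big[\norm W^2;\ \epsilon\norm W>b\big],
\]
and therefore $\E\norm e^2=o(\epsilon^2)$.

\emph{Step 4: the limit.} Let $\varphi\in C_c^\infty(L)$ have zero normal
derivative on $\partial C'$. Then $\varphi(w)-\varphi(U^+)=O(\norm e^2)$. Put
$\mathcal A\varphi=\frac12\Delta\varphi-\act{v,\nabla\varphi}$. Since $U$ and
$W$ are independent and $\E\norm{W''}^2=m$, Taylor's formula and dominated
convergence give
\[
  \E\varphi(w)-\E\varphi(U)=\epsilon^2\,\E\mathcal A\varphi(U)+o(\epsilon^2).
\]
By \eqref{eq:almostinv} and Step 3, $\E\mathcal A\varphi(U)\to0$. Integration
by parts shows that $\int_{C'}p\,\mathcal A\varphi\dd y=0$ as well. By Theorem
\ref{thm:neumann}, every $f\in C^\infty(C')$ equals $\mathcal A\varphi+b$ on
$C'$ for such a $\varphi$ and a constant $b$. Hence
$\E f(U)\to b=\int_{C'}fp\dd y$.
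\end{proof}

\begin{thm}[necessary and sufficient conditions for limit laws]\label{thm:main}
Let $C\subset\R^n$ be a compact convex set with more than one point and
codimension $m$. Fix a centered error distribution with identity covariance,
and consider the coercive RFIs with feasible set $C$ that satisfy the standing
assumptions.
\begin{enumerate}[label=(\roman*)]
\item If $m=0$, then for each of them the invariant measures converge to the
      uniform distribution on $C$ as $\epsilon\to0$.
\item If $m\ge1$, then a probability measure is a limit law of one of them if
      and only if it belongs to $\M$. Moreover, $\mathcal T$ contains a dense
      $G_\delta$ set of paracontractions $T$ with $\Fix T=C$ such that the
      iteration of $T$ alone has every element of $\M$ as a limit law.
\end{enumerate}
\end{thm}

\begin{proof}
In view of Proposition \ref{prop:necessary}, only the last sentence needs
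proof. Mappings in $\mathcal T$ are bounded, so coercivity is automatic.

For $l\ge1$, let $\mathcal V_l$ be the set of $T\in\mathcal T$ with
$\norm{Tx-c}<\norm{x-c}$ whenever $c\in C$ and $1/l\le\dist(x,C)\le l$. It is
open by compactness. It is dense because it contains $(1-\eta)T+\eta P_C$ for
all $T\in\mathcal T$ and $\eta\in(0,1)$. Every $T\in\bigcap_l\mathcal V_l$ is a
paracontraction with $\Fix T=C$.

For $\pi\in\M$, let $\mathcal U_l(\pi)$ be the set of $T\in\mathcal T$ for
which there is $\epsilon\in(0,1/l)$ with $d_P(\nu,\pi)<1/l$ for all
$\nu\in\inv(T,\epsilon)$. By Lemmas \ref{lem:smooth} and \ref{lem:implant} it
is dense. To see that it is open, fix $\epsilon$, and let $T_j\to T$ and
$\nu_j\in\inv(T_j,\epsilon)$ with $d_P(\nu_j,\pi)\ge1/l$. The $\nu_j$ are tight
because the $T_j$ are uniformly bounded. By uniform convergence, any cluster
point $\nu$ lies in $\inv(T,\epsilon)$, and $d_P(\nu,\pi)\ge1/l$. So the
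defining condition is open for each $\epsilon$.

Let $\pi$ range over a countable dense subset of $\M$. By Baire's theorem, the
intersection of all the sets $\mathcal V_l$ and $\mathcal U_l(\pi)$ is a dense
$G_\delta$. For $T$ in this intersection, the set of limit laws is closed and
contains a dense subset of $\M$.
\end{proof}

By Example \ref{ex:admissible}, $\M$ has more than one element. So for a
typical paracontraction in $\mathcal T$ the invariant measures do not converge
as $\epsilon\to0$.

\section{Applications}\label{sec:appl}

\subsection{Stochastic projections}

Let $T_i=P_i$ be the projector onto a closed convex set $C_i$, and put
\[
  R(x)=\E\dist^2(x,C_\xi).
\]
This function is convex and differentiable, with $\nabla R(x)=2\E[x-P_\xi x]$.
The regularity condition of \cite{Nedic,HLS} is
\begin{equation}\label{eq:reg}
  \dist^2(x,C)\le\kappa R(x)
\end{equation}
for some $\kappa>0$. We need it only for $x$ in a neighborhood of $C$.

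\begin{thm}[regularity implies uniformity]\label{thm:proj}
Under the standing assumptions, let the $T_i$ be projectors, and suppose that
\eqref{eq:reg} holds near $C$. Then for every small error sequence $X^j$
converges in law to reflected Brownian motion in $C$, without drift. If $C$ is
bounded, the invariant measures converge to the uniform distribution on $C$ as
$\epsilon\to0$.
\end{thm}

\begin{proof}
The case $m=0$ has been treated, so let $m\ge1$. We verify \eqref{eq:ratio}
with $v=0$. For $t>0$, $y\in L$ and unit vectors $u\in L^\perp$, put
\[
  R_t(y,u)=R(y,tu)/t^2 .
\]
Let $y\in C$. The function $t\mapsto\dist((y,tu),C_i)$ is convex and vanishes
at $0$. So $R_t(y,u)$ decreases to a limit $R_0(y,u)$ as $t\downarrow0$.

Let $y\in\ri C$ and $y'\in C$. Then $y=\lambda y'+(1-\lambda)c$ for some
$c\in C$ and $\lambda\in(0,1)$. Since $c\in C_i$, convexity gives
\[
  \dist((y,\lambda tu),C_i)\le\lambda\dist((y',tu),C_i).
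\]
Hence $R_{\lambda t}(y,u)\le R_t(y',u)$ and $R_0(y,u)\le R_0(y',u)$. It follows
that $R_0(\cdot,u)$ is constant on $\ri C$. It is continuous in $u$, because
each $\sqrt{R_t}$ is $1$-Lipschitz in $u$.

Let $S\subset\ri C$ be compact, and choose $r'>0$ with
$S'=S+r'\Ball\subset\ri C$. By Dini's theorem, $R_t\to R_0$ uniformly for
$y\in S'$ and $\norm u=1$. On $S$, the gradient of the convex function
$R_t(\cdot,u)$ is bounded by its oscillation on $S'$ divided by $r'$. Therefore
\[
  \E g(x,\xi)=\tfrac12\nabla_yR(y,z)=o(\norm z^2)\qquad
  \text{uniformly for }y\in S .
\]
On the other hand, firm nonexpansiveness of $P_i$ at the fixed point $(y,0)$
gives $q(x,i)\ge\norm{x-P_ix}^2$. So $\E q(x,\xi)\ge R(x)\ge\norm z^2/\kappa$
for $y\in S$ and small $z$. This proves \eqref{eq:ratio}, and Proposition
\ref{prop:drift} gives the first claim.

If $C$ is bounded, the RFI is coercive by Lemma \ref{lem:inv}. Applying the
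first claim to stationary chains shows that every limit law is invariant for
reflected Brownian motion, and hence uniform.
\end{proof}

\begin{example}[polytopes and disks]
Let a polytope be given by finitely many linear equations and inequalities,
each selected with positive probability. Hoffman's bound \cite{Hoffman} gives
\eqref{eq:reg}. So random projections with small errors, which look at one
constraint per step, sample the polytope approximately uniformly. For the disks
of \cite[Example 4.9]{HLS} condition \eqref{eq:reg} fails, but the same
conclusion holds by Theorem \ref{thm:main}(i).
\end{example}

\begin{example}[dependence on the sampling distribution]\label{ex:tubes}
Let $C$ be compact with $m\ge1$, and let $h\in C^2(L)$ be concave and positive
on $C$. For $\beta>0$ let
\[
  C_i=\{(y,z)\mid y\in C,\ \norm z\le i\,h(y)\},\quad i\in(0,1],\qquad
  \Pb(\xi\le i)=i^\beta .
\]
The feasible set is $C$. Let $y$ range over a compact subset of $\ri C$, and
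let $t=\norm z$ be small. The point $x$ moves only if $i<t/h(y)$. Its
projection $(\tilde y,\tilde z)$ then has $\tilde y\in\ri C$ and satisfies, for
some $a>0$,
\[
  \tilde y=y+ai\nabla h(\tilde y),\qquad\norm{\tilde z}=t-a=ih(\tilde y).
\]
Hence $a=(t-ih(y))(1+O(t^2))$, $g=-ai\nabla h(\tilde y)$ and $q=a(2t-a)$.
Integration against $\beta i^{\beta-1}\dd i$ gives
\[
  \E g=-\frac{\beta\,t^{\beta+2}\,(\nabla h(y)+o(1))}{(\beta+1)(\beta+2)\,h(y)^{\beta+1}},
  \qquad
  \E q=\frac{(2+o(1))\,t^{\beta+2}}{(\beta+2)\,h(y)^\beta}.
\]
So \eqref{eq:ratio} holds with $v=-\frac\gamma2\nabla\log h$ and
$\gamma=m\beta/(\beta+1)$. By Proposition \ref{prop:drift} and Theorem
\ref{thm:reflected}(ii), the invariant measures converge to the law with
density proportional to $h^\gamma$.

Thus the same sets, sampled in different ways, produce every exponent
$\gamma\in(0,m)$. Condition \eqref{eq:reg} cannot be dropped from Theorem
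\ref{thm:proj}. Taking $h$ affine with $\min_Ch/\max_Ch$ small shows that the
constant $m/2$ in \eqref{eq:limit} cannot be lowered even for projectors.
\end{example}

\begin{rem}
The mappings in Theorem \ref{thm:main}(ii) need not be nonexpansive. We have
not determined exactly which part of $\M$ is reached by projectors or by
averaged mappings.
\end{rem}

\subsection{Decreasing errors}

If $\sum_k\epsilon_k^2<\infty$, the usual quasi-Fej\'er argument applies. By
the Robbins--Siegmund theorem \cite{RS}, $\norm{X_k-c}$ converges for every
$c\in C$ and $\sum_kD(X_k)<\infty$. So $X_k$ converges almost surely to a point
of $C$. Beyond this threshold the starting point is forgotten.

\begin{cor}[errors that are not square summable]\label{cor:decreasing}
Let the $T_i$ be projectors and let $C$ be bounded. Suppose that $C$ has
nonempty interior or that \eqref{eq:reg} holds near $C$. If $\epsilon_k\to0$
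and $\sum_k\epsilon_k^2=\infty$, then the law of $X_k$ converges to the uniform
distribution on $C$ for every initial distribution.
\end{cor}

\begin{proof}
By conditioning we may take $X_0$ deterministic. Put $u_k=\E\dist^2(X_k,C)$.
Firm nonexpansiveness and the $2$-Lipschitz continuity of
$\nabla\dist^2(\cdot,C)$ give $u_{k+1}\le u_k-\E R(X_k)+n\epsilon_k^2$. For
$\eta>0$, let $b\in(0,1]$ be the minimum of $R/\eta^2$ on
$\{\dist(\cdot,C)=\eta\}$. The ratio $R/\dist^2(\cdot,C)$ is nondecreasing
along the ray from $P_Cx$ through $x$. So $R\ge b(\dist^2(\cdot,C)-\eta^2)$,
and
\[
  u_{k+1}\le(1-b)u_k+b\eta^2+n\epsilon_k^2 .
\]
As $\eta$ is arbitrary, $u_k\to0$. In particular the laws of $X_k$ are tight.

Let the law of $X_{k_j}$ converge to $\nu$, and let $\tau>0$. Choose $l_j$ with
$t_{k_j}-t_{l_j}\to\tau$. Along a subsequence, the runs $(X_{l_j+k})_k$ form a
small error sequence. By Corollary \ref{cor:universal} or Theorem
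\ref{thm:proj}, $\nu$ is the law at time $\tau$ of a reflected Brownian motion
in $C$. Since $\tau$ is arbitrary, $\nu$ is uniform by Theorem
\ref{thm:reflected}(ii).
\end{proof}

\appendix
\section{Appendix}

Here $L$ is a Euclidean space, and $C\subset L$ is closed and convex with
nonempty interior. The first three results are quoted from the literature.

\begin{thm}[reflected diffusions]\label{thm:reflected}
Let $v:C\to L$ be Lipschitz.
\begin{enumerate}[label=(\roman*)]
\item \textup{(\cite{Tanaka})} For every initial law on $C$ there is a
continuous $C$-valued process $Y$, unique in law, with
\[
  \mathrm dY=\mathrm dB-v(Y)\dd t-\mathrm dK_0,\qquad
  \act{c-Y,\mathrm dK_0}\le0\quad(c\in C),
\]
where $B$ is a standard Brownian motion and $K_0$ is continuous, adapted and of
locally bounded variation. It is called reflected Brownian motion with drift
$-v$.
\item \textup{(see \cite{BEL})} If $C$ is compact and $v=\frac12\nabla V$ with
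$V$ convex and $C^2$ near $C$, then the law of $Y(t)$ converges, uniformly in
the initial law, to the law on $C$ with density proportional to $e^{-V}$.
\end{enumerate}
\end{thm}

\begin{thm}[stationary Fokker--Planck equation, {\cite[Sections 1.6 and 1.7]{BKRS}}]\label{thm:fpk}
Let $\pi$ be a finite nonnegative measure on a connected open set $O\subset L$,
and let $v:O\to L$ be Borel and locally bounded. If
$\frac12\Delta\pi+\dv(v\pi)=0$ in the sense of distributions, then $\pi$ has a
continuous density $p$. For every compact $S\subset O$ one has
$\sup_Sp\le H\inf_Sp$, where $H$ depends only on $S$, $O$ and the local bounds
on $v$.
\end{thm}

\begin{thm}[Neumann problem]\label{thm:neumann}
Let $C$ be compact with smooth boundary, and let $v$ be smooth. For every
$f\in C^\infty(C)$ there are $b\in\R$ and $\varphi\in C^\infty(C)$ with
$\frac12\Delta\varphi-\act{v,\nabla\varphi}=f-b$ in $C$ and zero normal
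derivative on $\partial C$.
\end{thm}

This is the Fredholm alternative for the oblique derivative problem
\cite[Section 6.7]{GT}. By Hopf's maximum principle the kernel consists of the
constants, and the constant $1$ is not in the range.

\begin{lemma}[no mass on the boundary]\label{lem:boundary}
Let $\nu$ be a finite nonnegative measure on $C$. If $\int\Delta\varphi\dd\nu$
is bounded over all convex $1$-Lipschitz functions $\varphi\in C^2(L)$, then
$\nu(\partial C)=0$.
\end{lemma}

\begin{proof}
Let $G$ be a standard Gaussian vector in $L$. For $t>0$ the function
$\varphi_t(y)=\E\dist(y+tG,C)$ is smooth, convex and $1$-Lipschitz, and
\[
  t\,\Delta\varphi_t(y)=\E\big[(\norm G^2-\dim L)\,\dist(y+tG,C)/t\big].
\]
Let $y\in\partial C$, and let $f$ be the distance function of the tangent cone
to $C$ at $y$. Then $\dist(y+tG,C)/t$ is bounded by $\norm G$ and tends to
$f(G)$ as $t\to0$. The function $f$ is positively homogeneous and not
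identically zero, so Gaussian integration by parts gives
\[
  t\,\Delta\varphi_t(y)\to\E\act{G,\nabla f(G)}=\E f(G)>0 .
\]
Thus $\Delta\varphi_t\ge0$ everywhere and $\Delta\varphi_t\to\infty$ on
$\partial C$. The claim follows from Fatou's lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BF}
D.~Butnariu and S.~D. Fl\r{a}m, ``Strong convergence of expected-projection
methods in Hilbert spaces,'' \emph{Numer. Funct. Anal. Optim.}, vol.~16,
pp.~601--636, 1995.

\bibitem{HLS}
N.~Hermer, D.~R. Luke, and A.~Sturm, ``Random function iterations for
consistent stochastic feasibility,'' \emph{Numer. Funct. Anal. Optim.},
vol.~40, pp.~386--420, 2019. arXiv:1808.05426.

\bibitem{HLS2}
N.~Hermer, D.~R. Luke, and A.~Sturm, ``Nonexpansive Markov operators and random
function iterations for stochastic fixed point problems,'' \emph{J. Convex
Anal.}, vol.~30, 2023. arXiv:2205.15897.

\bibitem{HUL}
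J.-B. Hiriart-Urruty and C.~Lemar\'echal, \emph{Convex Analysis and
Minimization Algorithms II}. Berlin: Springer, 1993.

\bibitem{Nedic}
A.~Nedi\'c, ``Random algorithms for convex minimization problems,''
\emph{Math. Program.}, vol.~129, pp.~225--253, 2011.

\bibitem{CP}
P.~L. Combettes and J.-C. Pesquet, ``Stochastic quasi-Fej\'er block-coordinate
fixed point iterations with random sweeping,'' \emph{SIAM J. Optim.}, vol.~25,
pp.~1221--1248, 2015.

\bibitem{Tanaka}
H.~Tanaka, ``Stochastic differential equations with reflecting boundary
condition in convex regions,'' \emph{Hiroshima Math. J.}, vol.~9,
pp.~163--177, 1979.

\bibitem{Menaldi}
J.-L. Menaldi, ``Stochastic variational inequality for reflected diffusion,''
\emph{Indiana Univ. Math. J.}, vol.~32, pp.~733--744, 1983.

\bibitem{Slominski}
L.~S{\l}omi\'nski, ``Euler's approximations of solutions of SDEs with
reflecting boundary,'' \emph{Stochastic Process. Appl.}, vol.~94,
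pp.~317--337, 2001.

\bibitem{BEL}
S.~Bubeck, R.~Eldan, and J.~Lehec, ``Sampling from a log-concave distribution
with projected Langevin Monte Carlo,'' \emph{Discrete Comput. Geom.}, vol.~59,
pp.~757--783, 2018.

\bibitem{Dar}
N.~Darapaneni, ``Zero temperature versus long time for diffusions driven by
metric projections onto convex sets,'' arXiv:2610.35145, 2026.

\bibitem{Katz}
G.~S. Katzenberger, ``Solutions of a stochastic differential equation forced
onto a manifold by a large drift,'' \emph{Ann. Probab.}, vol.~19,
pp.~1587--1628, 1991.

\bibitem{LWA}
Z.~Li, T.~Wang, and S.~Arora, ``What happens after SGD reaches zero loss? A
mathematical framework,'' in \emph{International Conference on Learning
Representations}, 2022.

\bibitem{Hwang}
C.-R. Hwang, ``Laplace's method revisited: weak convergence of probability
measures,'' \emph{Ann. Probab.}, vol.~8, pp.~1177--1182, 1980.

\bibitem{CH}
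J.-R. Chazottes and M.~Hochman, ``On the zero-temperature limit of Gibbs
states,'' \emph{Comm. Math. Phys.}, vol.~297, pp.~265--281, 2010.

\bibitem{Bill}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd~ed. New York:
Wiley, 1999.

\bibitem{HW}
J.~M. Harrison and R.~J. Williams, ``Brownian models of open queueing networks
with homogeneous customer populations,'' \emph{Stochastics}, vol.~22,
pp.~77--115, 1987.

\bibitem{Hoffman}
A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,''
\emph{J. Res. Nat. Bur. Standards}, vol.~49, pp.~263--265, 1952.

\bibitem{RS}
H.~Robbins and D.~Siegmund, ``A convergence theorem for non negative almost
supermartingales and some applications,'' in \emph{Optimizing Methods in
Statistics}, pp.~233--257, Academic Press, 1971.

\bibitem{BKRS}
V.~I. Bogachev, N.~V. Krylov, M.~R\"ockner, and S.~V. Shaposhnikov,
\emph{Fokker--Planck--Kolmogorov Equations}. Providence: American Mathematical
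Society, 2015.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations
of Second Order}, 2nd~ed. Berlin: Springer, 1983.

\end{thebibliography}

\end{document}
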